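# Consistent Inversion of Noisy Non-Abelian X-Ray Transforms of Rough Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** A field $\Phi_0:M\to\mathfrak{so}(n)$ on a simple surface is to be recovered from $N$ noisy samples of its non-Abelian X-ray transform. Monard, Nickl and Paternain proved that a posterior mean is consistent when $\Phi_0$ has more than three derivatives. We remove the differentiability assumption. Posterior means are shown to be consistent at every continuous field, and at every bounded field of positive Sobolev regularity, which includes all bounded fields of bounded variation. No smallness is assumed, and no bound on $\Phi_0$ needs to be known. For $C^\alpha$ fields the optimal rate is attained for every $\alpha>0$, and fields that jump across curved interfaces are recovered at an algebraic rate. The proofs rest on a uniqueness theorem for discontinuous fields and on a two-sided Lipschitz estimate that requires no derivatives of the fields.

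## 1. Introduction

### 1.1 Non-Abelian X-ray transforms of rough fields

Let $(M,g)$ be a *simple* surface: compact, non-trapping, free of conjugate points, and with strictly convex boundary. Its maximal geodesics $\gamma:[0,T]\to M$ are parametrised by the set $\partial_+SM$ of inward unit vectors at the boundary. For a bounded Borel matrix field $\Phi$, solve
$$\dot U+\Phi(\gamma(t))U=0,\qquad U(T)=\mathrm{id},$$
and put $C_\Phi(\gamma)=U(0)$. This is the *non-Abelian X-ray transform* of $\Phi$. Changing $\Phi$ on a null set changes $C_\Phi$ only on a null set.

Smooth fields are determined by $C_\Phi$. This is due to Paternain, Salo and Uhlmann [PSU] in the skew-Hermitian case and to Paternain and Salo [PS] in general. The basic result for noisy data is the following.

**Theorem 1.1** (Monard, Nickl, Paternain [MNP, Theorem 3.2]). *Let $\Phi_0\in C^\alpha(M,\mathfrak{so}(n))\cap H^\alpha$ with $\alpha>3$. The posterior mean of a suitably rescaled Gaussian prior converges to $\Phi_0$ in $L^2(M)$ at rate $N^{-\eta}$, for any $\eta<\frac{\alpha}{2\alpha+2}\frac{k-1}{k}$ and any integer $1<k<\alpha-1$.*

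Later work treats higher dimensions [B], Bernstein–von Mises theorems [MNP2] and sampling [BN]; see also the monograph [N]. On the Euclidean disc, Bohr and Nickl [BN] proved a stability estimate with the sharp loss of half a derivative for the linearised problem. All of these results concern differentiable fields. For discontinuous fields, Gupta and Novikov [GN] reconstruct a class of piecewise constant fields in Euclidean space from exact data.

The stability constant in [MNP] grows exponentially with the $C^1$ norms of the fields, so rough fields cannot be reached from it by mollification. We use a different argument. Informally, our result is as follows.

**Theorem 1.2.** *Let $\Phi_0:M\to\mathfrak{so}(n)$ be continuous, or bounded and in $H^s(M)$ for some $s>0$. In each of the two cases there are priors, independent of $\Phi_0$ and $s$, whose posterior means converge to $\Phi_0$ in $L^2(M)$, in probability.*

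The precise statement, with rates, is Theorem 3.1. Theorem 3.2 extends Theorem 1.1 itself, with unchanged priors, to all $\alpha>1$ and improves its exponent.

### 1.2 Polarimetric neutron tomography

When $n=3$ and $M$ is the Euclidean disc, $\Phi$ encodes a magnetic field and $C_\Phi$ the rotation of a neutron spin [MNP, Section 1.2]. At the scale of such an experiment, magnetic fields jump across material interfaces and domain walls. Such fields are excluded by Theorem 1.1 and covered by Theorem 1.2.

### 1.3 The observation scheme

We keep the model of [MNP]. Let $\lambda$ be the area measure $d\Sigma^2$ of $\partial_+SM$, normalised to mass one. The data are $D_N=(Y_i,\gamma_i)_{i\le N}$, where
$$Y_i=C_{\Phi_0}(\gamma_i)+\varepsilon_i .$$
The $\gamma_i$ have law $\lambda$, the entries of the matrices $\varepsilon_i$ are $N(0,\sigma^2)$ with $\sigma>0$ known, and all these variables are independent. The law of $D_N$ is $P^N_{\Phi_0}$. We write
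$$d(\Phi,\Psi)=\|C_\Phi-C_\Psi\|_\lambda,\qquad \|\cdot\|_\lambda=\|\cdot\|_{L^2(\lambda)}.$$

### 1.4 Geometric background and notation

Let $\ell$ be the diameter of $M$, $\rho$ the distance to $\partial M$, $\tau$ the length of a geodesic, and $\mu$ the cosine of its initial angle with the inner normal. Strict convexity gives $\tau\lesssim\mu$. Santaló's formula on the unit circle bundle $SM$ reads
$$\int_{SM}F=\int_{\partial_+SM}\Big(\int_\gamma F\Big)\mu\,d\Sigma^2 .$$
We write $\|\cdot\|_\mu$ for the norm of $L^2(\mu\,d\Sigma^2)$, and $If(\gamma)=\int_\gamma f$ for the linear X-ray transform, taken entrywise. See [PSU2] for this background.

We regard $M$ as a planar domain. For $s\ge0$, $H^s(M)$ carries the restriction norm from $\mathbb R^2$. For $s<0$, $\|f\|_s$ is the $H^s(\mathbb R^2)$ norm of $f$ extended by zero. Matrices carry the Frobenius norm $|\cdot|$, except in the *ray norm*
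$$[\Phi]=\operatorname*{ess\,sup}_{\gamma}\Big(\ell\int_\gamma|\Phi|_{op}^2\Big)^{1/2}\le\ell\|\Phi\|_\infty .$$
We use two linear spaces of fields:
$$\mathcal R=\{\Phi\in L^\infty:\ \inf_{\Phi'\in C(M)}[\Phi-\Phi']=0\},\qquad \mathcal S=\bigcup_{s>0}L^\infty\cap H^s(M).$$

The space $\mathcal S$ contains $L^\infty\cap BV$. The space $\mathcal R$ contains $C(M)$. It also contains every bounded $\Phi$ that is continuous off a closed set $Z$ meeting each geodesic in a set of length zero. Indeed, with $\chi_j=\min(1,j\operatorname{dist}(\cdot,Z))$, the field $\chi_j\Phi$ is continuous, and $\int_\gamma(1-\chi_j)^2\to0$ uniformly in $\gamma$ by Dini's theorem.

## 2. Results for the deterministic inverse problem

In this section $(M,g)$ is simple and fields take values in $\mathfrak u(n)$.

**Theorem 2.1.** *If $\Phi,\Psi\in\mathcal R+\mathcal S$ and $C_\Phi=C_\Psi$ almost everywhere, then $\Phi=\Psi$ almost everywhere.*

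**Theorem 2.2.** *Let $\mathcal C\subset C(M,\mathfrak u(n))$ be compact, $K<\infty$ and $\kappa<1/2$. Put*
$$\mathcal G=\{\Phi:\ \|\Phi\|_\infty\le K,\ \inf_{\Phi'\in\mathcal C}[\Phi-\Phi']\le\kappa\}.$$
*There is $L<\infty$ such that, for all $\Phi,\Psi\in\mathcal G$,*
$$L^{-1}\big(\|\Phi-\Psi\|_{-1/2}+\|I(\Phi-\Psi)\|_\lambda\big)\le d(\Phi,\Psi)\le L\|I(\Phi-\Psi)\|_\lambda .$$
*The upper bound requires only $\|\Phi\|_\infty,\|\Psi\|_\infty\le K$.*

Thus on $\mathcal G$ the non-Abelian transform and the linear one define equivalent distances.

Both proofs begin with the pseudo-linearisation identity of [PSU] and [MNP, Lemma 5.5]:
$$C_\Phi C_\Psi^{-1}-\mathrm{id}=I^M_\Theta(\Phi-\Psi),\qquad \Theta W=\Phi W-W\Psi. \tag{2.1}$$
Here $I^M_\Theta$ is the X-ray transform on $M$ with the skew-Hermitian attenuation $\Theta$, recalled in Section 4.1. The identity follows by differentiating $U_\Phi U_\Psi^{-1}$ along a geodesic, so it holds for bounded Borel fields.

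We do not use the Pestov identity. Instead, we let the fibrewise holomorphic first integrals of the geodesic flow act on the solutions that would violate uniqueness. They are scalar, so they commute with $\Theta$, and $\Theta$ is never differentiated. We show that this action has no non-zero finite-dimensional invariant subspace. For Theorem 2.2 the whole solution space is finite-dimensional, hence zero. For Theorem 2.1 we also construct a first integral that damps the geodesics along which $\Theta$ is badly approximated by smooth fields.

## 3. Bayesian inversion for rough fields

### 3.1 Main results

Identify $M$ with the closed unit disc and fix an integer $r\ge0$. For small $h>0$, partition $M$ into Borel cells, each containing a disc of radius $h$ and contained in the concentric disc of radius $3h$. The Voronoi cells of a maximal $2h$-separated subset of $\{|x|\le1-h\}$ will do.

Let $V_h$ be the space of $\mathfrak{so}(n)$-valued fields that are polynomials of degree at most $r$ on each cell. Its dimension is $n_h\asymp h^{-2}$. Let $P_h$ be the $L^2(dx)$-projection onto $V_h$. By Lemma 4.8 there is $A\ge1$, independent of $h$, that bounds $P_h$ in both $\|\cdot\|_\infty$ and $[\cdot]$.

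For $m=1,2,\dots$ consider one of the following two families of sets of $\mathfrak{so}(n)$-valued fields:
$$\mathcal F_m=\{\Phi:\ \|\Phi\|_\infty\le m,\ \|\Phi\|_{H^{1/m}}\le m\},\tag{S}$$
$$\mathcal F_m=\{\Phi:\ \|\Phi\|_\infty\le m,\ [\Phi-\Phi']\le\tfrac1{4A}\text{ for some }\Phi'\text{ with }\|\Phi'\|_{W^{1,\infty}}\le m\}.\tag{R}$$
The union of the first family is $\mathcal S$, and the union of the second contains $\mathcal R$.

Each $\mathcal F_m$ is convex, bounded and closed in $L^2$; for (R), use the Arzelà–Ascoli theorem and Fatou's lemma. It is therefore weakly compact. It also contains all sufficiently $C^1$-small fields, so $P_h\mathcal F_m$ is a convex body in $V_h$. Let $\Pi_m$ be the uniform distribution on this body, and define the prior
$$\Pi=\sum_{m\ge1}w_m\Pi_m,\qquad w_m\propto e^{-mN\sqrt h}.$$
Write $\bar\Phi_N=E^\Pi[\Phi\mid D_N]$ and
$$b_h(\Phi_0)^2=\int_M|\Phi_0-P_h\Phi_0|^2\rho^{-1/2}dx .$$

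**Theorem 3.1.** *Let $(M,g)$ be simple, let $\Phi_0$ be $\mathfrak{so}(n)$-valued, and let $h=h_N\to0$ with $Nh^3\to\infty$.*

*(a) For the family* (S) *and every $\Phi_0\in\mathcal S$, $\|\bar\Phi_N-\Phi_0\|_{L^2}\to0$ in $P^N_{\Phi_0}$-probability.*

*(b) For the family* (R) *and every $\Phi_0\in\mathcal R$, we have $b_h(\Phi_0)\to0$, and there is $C<\infty$ such that*
$$P^N_{\Phi_0}\Big(\|\bar\Phi_N-\Phi_0\|_{L^2}>C\big(b_h(\Phi_0)+(Nh^3)^{-1/2}\big)\Big)\to0.$$
*In particular $\bar\Phi_N$ is consistent at every continuous field. If $\Phi_0\in C^\alpha$ with $0<\alpha\le r+1$ and $h=N^{-1/(2\alpha+3)}$, the rate is $N^{-\alpha/(2\alpha+3)}$.*

Next consider the priors of [MNP]. For $\beta>0$ and $\alpha>\beta+1$, let $\Pi'$ be a centred Gaussian measure on $C(M)$, supported in a separable subspace of $C^\beta(M)$, whose reproducing kernel Hilbert space $\mathcal H$ embeds continuously in $H^\alpha(M)$. The free entries of $\Phi$ are independent draws from $\Pi'$, multiplied by $N^{-1/(2\alpha+2)}$. In [MNP] consistency requires $\beta>2$.

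**Theorem 3.2.** *For every such prior, with any $\beta>0$, and every $\Phi_0$ with entries in $\mathcal H$, there is $C<\infty$ such that*
$$P^N_{\Phi_0}\big(\|\bar\Phi_N-\Phi_0\|_{L^2}>CN^{-\eta}\big)\to0,\qquad\eta=\frac{\alpha}{2\alpha+2}\cdot\frac{2\alpha}{2\alpha+1}.$$

### 3.2 Remarks and discussion

**Remark 3.3** [Optimality]. The exponent $\alpha/(2\alpha+3)$, conjectured in [MNP, Remark 3.3], cannot be improved on $C^\alpha$ balls. To see this, place a smooth mean-zero bump of height $\pm ch^\alpha$ in the inner disc of each cell. The Varshamov–Gilbert bound selects $e^{c'h^{-2}}$ of these fields at mutual $L^2$-distance $\gtrsim ch^\alpha$. By Theorem 2.2 and Lemma 4.8(c), their Kullback–Leibler divergences are $\lesssim c^2Nh^{2\alpha+1}$. For $h=N^{-1/(2\alpha+3)}$ and small $c$, the lower bound follows from [T, Theorem 2.5].

Theorem 3.1 is stated for fixed $\Phi_0$. For the prior $\Pi_m$ with fixed $m$, Step 3 of its proof is uniform over $\Phi_0\in\mathcal F_m$. This set contains any given $C^\alpha$ ball once $m$ is large.

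**Remark 3.4** [Jumps]. Take finitely many disjoint smooth closed curves in the interior of $M$, each meeting every geodesic in a null set. Let $\Phi_0$ be Lipschitz on each component of their complement. Then $\Phi_0\in\mathcal R$ and $b_h^2\lesssim h$, so $h=N^{-1/4}$ gives the rate $N^{-1/8}$. Jumps along geodesic segments are covered by Theorem 3.1(a).

**Remark 3.5** [Limitations]. We obtain no rate on all of $\mathcal S$, and we do not treat arbitrary bounded measurable fields. The constant $L$ comes from compactness and is not explicit. The priors of Theorem 3.1 are not Gaussian, and we make no claim about their computational cost.

**Remark 3.6** [Related ideas]. Passing from ellipticity and injectivity to stability follows Stefanov and Uhlmann [StU]; see [AS] for half-derivative estimates with smooth weights. Treating positive and negative Fourier modes separately goes back to [SaU, PSU]. The complex structure in Lemma 4.4 is the transport twistor space of Bohr and Paternain [BP]. Letting holomorphic functions act on a finite-dimensional obstruction space is familiar in several complex variables, as in Laufer [L]. Weak-norm stability is combined with inverse inequalities, for elliptic problems, by Giordano and Szabó [GS].

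## 4. Proofs

### 4.1 Geometric preliminaries

Choose simple extensions with $M\subset M_1^{int}$ and $M_1\subset M_2^{int}$. The diameter $\ell_1$ of $M_1$ may be taken as close to $\ell$ as we wish. Use global isothermal coordinates $g=e^{2\varphi}|dz|^2$ on $M_2$, with fibre angle $\theta$ and $\zeta=e^{i\theta}$.

Write $u=\sum_ku_k$ for the Fourier series in $\theta$. Sobolev norms of $u_k$ mean those of $\zeta^{-k}u_k$. The geodesic vector field splits as $X=\eta_++\eta_-$, where $\eta_\pm$ shifts modes by $\pm1$. For $\pi_-u=\sum_{k<0}u_k$ and any field $\Theta(x)$,
$$(X+\Theta)\pi_-u=\pi_-(X+\Theta)u+\eta_+u_{-1}-\eta_-u_0. \tag{4.1}$$

Until Section 4.6, $\Theta$ and $\Theta_0$ are bounded skew-Hermitian fields on $M_1$, of any size, and $\|\cdot\|$ is the norm of $L^2(SM_1)$. Let $u=S_\Theta F$ solve $(X+\Theta)u=-F$ with $u=0$ at the end of each geodesic of $M_1$, and put $I_\Theta F=u|_{\partial_+SM_1}$. Transport is unitary, so
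$$|S_\Theta F|,\ |I_\Theta F|\le\int_\gamma|F|\quad\text{on }\gamma. \tag{4.2}$$
Subtracting two transport equations gives
$$S_\Theta-S_{\Theta_0}=S_\Theta(\Theta-\Theta_0)S_{\Theta_0},\qquad I_\Theta-I_{\Theta_0}=I_\Theta(\Theta-\Theta_0)S_{\Theta_0}. \tag{4.3}$$
In particular $u=S_\Theta F$ is the unique solution of the Volterra equation $u=S_0(F+\Theta u)$, and $I_\Theta F=I_0(F+\Theta u)$.

The transform $I^M_\Theta$ is defined in the same way on $M$. For $F$ supported in $SM$ we have $\|I_\Theta F\|_\mu=\|I_\Theta^MF\|_\mu$, whichever skew-Hermitian extension of $\Theta$ is used.

Let $\mathcal I$ be the Fréchet space of real $q\in C^\infty(SM_2)$ that are even in $v$ and satisfy $Xq=0$. Pestov and Uhlmann [PU] proved that every smooth function on a simple surface is the fibre average of a smooth first integral (see also [PSU2, Chapter 8]). With the open mapping theorem, this gives:
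$$\mathcal I\ni q\mapsto q_0|_{M_1}\in C^\infty(M_1,\mathbb R)\ \text{ is surjective and open.} \tag{4.4}$$

Let $\mathcal A$ be the algebra of scalar $\psi\in C^\infty(SM_1)$ with $X\psi=0$ and $\pi_-\psi=0$. If $q\in\mathcal I$ and $q_0=0$ on $M_1$, then
$$q^+:=2\sum_{k>0}q_k\in\mathcal A,\qquad\operatorname{Re}q^+=q\ \text{ on }SM_1, \tag{4.5}$$
because $Xq^+=2\eta_-q_2=-2\eta_+q_0$.

Finally, let $J\phi(x,v)$ be the integral of $\phi$ over the maximal geodesic of $M_2$ through $(x,v)$. For real $\phi\in C_c^\infty(M_2^{int})$ we have $J\phi\in\mathcal I$. By simplicity, the kernel of $\mathcal N\phi=(J\phi)_0$ is smooth off the diagonal.

### 4.2 Forward estimates and ellipticity

For a compact smooth domain $M'\subset M_1^{int}$, let $\mathcal E(M')$ be the Hilbert space of vector-valued $f=f_0+f_{-1}$ whose two modes lie in $H^{-1/2}$ and are supported in $M'$. Smooth elements supported in the interior of $M'$ are dense. Put $\mathcal E=\mathcal E(M)$.

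**Lemma 4.1.** *Let $a\in C^\infty(SM_1)$.*

*(a) For $\phi$ supported in $M'$,*
$$\|S_\Theta(a\phi)\|+\|I_\Theta(a\phi)\|_\mu\lesssim(1+\|\Theta\|_\infty)\|\phi\|_{-1/2}.$$
*Hence $S_\Theta$, $I_\Theta$ and (4.3) extend to $\mathcal E(M')$.*

*(b) If $\Theta_0$ is smooth, there are $c,C>0$ such that, for $f\in\mathcal E(M')$,*
$$c\|f\|_{-1/2}^2+\ell_1^{-1}\|S_{\Theta_0}f\|^2\le\|I_{\Theta_0}f\|_\mu^2+C\|f\|_{-1}^2 .$$

*(c) For each $k$, the map $F\mapsto(aS_\Theta F)_k$ is bounded from both $\mathcal E(M')$ and $L^2(SM_1)$ to $H^{1/2}_{loc}(M_1^{int})$, uniformly for bounded $\|\Theta\|_\infty$.*

*Proof.* For a smooth amplitude $b$, consider the operator
$$\phi\mapsto\int_{S_x}\int_0^{\tau_1(x,v)}b(x,v,t)\,\phi(\exp_xtv)\,dt\,dv, \tag{4.6}$$
where $\tau_1$ is the exit time from $M_1$. Since $\exp_x$ is a diffeomorphism, its kernel is $|x-y|^{-1}$ times a smooth function of $x$, $|x-y|$ and $(y-x)/|x-y|$. It is therefore a classical pseudodifferential operator of order $-1$ on $M_1^{int}$, with principal symbol
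$$\int_{S_x}b(x,v,0)\Big(\pi\delta(\xi(v))+i\,\mathrm{p.v.}\frac1{\xi(v)}\Big)dv .$$

Let $F$ be smooth and compactly supported in the interior, and put $u=S_{\Theta_0}F$. Then $X|u|^2=-2\operatorname{Re}\langle u,F\rangle$. Let $t_-(x,v)=\tau_1(x,-v)$ be the time since entry. Integrating against $1$ and against $t_-$ gives
$$\|I_{\Theta_0}F\|_\mu^2=2\operatorname{Re}(u,F),\qquad\|u\|^2=2\operatorname{Re}(t_-u,F).$$
For $F=a\phi$, both right sides are quadratic forms of operators of the form (4.6). This proves (a) for $\Theta=0$. The general case follows from (4.2) and (4.3).

For (b), put $\omega=1-t_-/\ell_1$, which is smooth and positive over $M_1^{int}$. Then
$$\|I_{\Theta_0}f\|_\mu^2-\ell_1^{-1}\|S_{\Theta_0}f\|^2=2\operatorname{Re}(\omega S_{\Theta_0}f,f).$$
This is the form of a self-adjoint system of order $-1$ acting on the two modes of $f$. The principal value term is anti-Hermitian and cancels. The remaining principal symbol is the Hermitian form
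$$(p_0,p_{-1})\mapsto\frac{2\pi}{|\xi|}\sum_\pm\omega(x,\pm v)\,|p_0\pm e^{-i\theta}p_{-1}|^2,$$
where $v$ is a unit vector with $\xi(v)=0$ and $\theta$ is its angle. This form is positive definite, and Gårding's inequality gives (b).

For (c), the Volterra equation and (a) reduce the claim to $\Theta=0$. On $\mathcal E(M')$ the map is then of the form (4.6). On $L^2$ the claim is dual to (a), since $S_0^*$ is $S_0$ conjugated by $v\mapsto-v$. This last case is a form of the velocity averaging lemma of [GLPS]. ∎

We record a fact about supports. Let $F\in\mathcal E(M')+L^2$ be supported over a convex domain in $M_1^{int}$ that contains $M'$. Along almost every geodesic, $S_\Theta F$ vanishes after the geodesic leaves that domain, and has modulus $|I_\Theta F|$ before it enters. This is clear for smooth $F$ and persists by density. Together with uniqueness for linear ODEs, it gives:

**(Supp)** If $w\in L^2$ has compact support over $M_1^{int}$ and $(X+\Theta)w=-F\in\mathcal E(M')+L^2$, then $w=S_\Theta F$ and $I_\Theta F=0$. Conversely, if $f\in\mathcal E$ and $I_\Theta f=0$, then $S_\Theta f$ is supported in $SM$.

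### 4.3 The action of holomorphic first integrals

Define
$$\mathcal K_\Theta=\{w\in L^2(SM_1):\ \operatorname{supp}w\subset SM,\ w=\pi_-w,\ (X+\Theta)w\in\mathcal E\}.$$
Let $\mathcal A^\infty$ consist of the almost everywhere limits of uniformly bounded sequences in $\mathcal A$. For $G\in\mathcal A^\infty$ put $T_Gw=\pi_-(Gw)$. Since $G$ has no negative modes, $T_GT_{G'}=T_{GG'}$. In particular these operators commute.

**Lemma 4.2.** *The space $\mathcal K_\Theta$ is closed in $L^2$ and invariant under each $T_G$, and $X+\Theta:\mathcal K_\Theta\to\mathcal E$ is bounded. If $\mathcal K_\Theta=\mathcal K_{\bar\Theta}=0$, then $I_\Theta$ is injective on $\{f\in\mathcal E:f=f_0\}$.*

*Proof.* Let $w\in\mathcal K_\Theta$ and $(X+\Theta)w=-f$. Then $\|f\|_{-1}\lesssim\|w\|$, and $I_0f=-I_0(\Theta w)$ by (Supp). Lemma 4.1(b) gives $\|f\|_{-1/2}\lesssim\|w\|$. This proves boundedness and closedness.

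Now let $u\in L^2$ be supported in $SM$ with $(X+\Theta)u=-f\in\mathcal E$, and let $\psi\in\mathcal A$. By (4.1),
$$(X+\Theta)\pi_-(\psi u)=-\psi_0f_{-1}+\eta_+(\psi u)_{-1}-\eta_-(\psi u)_0 .$$
This lies in $\mathcal E$ by (Supp) and Lemma 4.1(c). Hence $\pi_-(\psi u)\in\mathcal K_\Theta$. Invariance under $T_G$ follows by dominated convergence and closedness.

Finally, let $f=f_0$ and $I_\Theta f=0$, and put $u=S_\Theta f$. Taking $\psi=1$ shows that $\pi_-u\in\mathcal K_\Theta$ and $\pi_-\bar u\in\mathcal K_{\bar\Theta}$. If both spaces vanish, then $u=u_0$. The modes $\pm1$ of the equation give $du_0=0$. So $u=0$, and $f=0$. ∎

**Lemma 4.3.** *If $p,p'\in SM_1$ and $\psi(p)=\psi(p')$ for all $\psi\in\mathcal A$, then $p$ and $p'$ are tangent to the same unoriented geodesic.*

*Proof.* By (4.5), the functional $q\mapsto q(p)-q(p')$ vanishes on the kernel of the map (4.4). It therefore equals $\nu(q_0|_{M_1})$ for a continuous functional $\nu$ on $C^\infty(M_1)$.

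Let $\gamma,\gamma'$ be the geodesics of $M_2$ through $p,p'$. Take $q=J\phi$ with $\phi\in C_c^\infty(M_2^{int}\setminus M_1)$. Then
$$\int_\gamma\phi-\int_{\gamma'}\phi=\nu(\mathcal N\phi|_{M_1}).$$
The right side is integration of $\phi$ against a smooth density. The left side is integration against a measure carried by two curves. Both must vanish, so $\gamma$ and $\gamma'$ have the same image. ∎

**Lemma 4.4.** *For any bounded $\Theta$, the space $\mathcal K_\Theta$ has no non-zero finite-dimensional subspace invariant under all $T_\psi$, $\psi\in\mathcal A$.*

We use the classical similarity principle. An $L^2_{loc}$ solution of a system $\bar\partial a=Ba$, with $B$ bounded, is locally a holomorphic vector multiplied by a continuous invertible matrix. (The matrix solves $\bar\partial R=BR$ in $W^{1,p}$, $p>2$, and is obtained from a Neumann series on a small disc.) On a connected set, the zeros of $a$ are thus isolated unless $a\equiv0$.

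*Proof.* Such a subspace would contain a common eigenvector $w\ne0$, say $T_\psi w=c(\psi)w$. Put $\mathcal J=\{\psi-c(\psi):\psi\in\mathcal A\}$. By separability, for almost every $x$,
$$\pi_-(\psi w)(x,\cdot)=0\quad\text{for all }\psi\in\mathcal J. \tag{4.7}$$
Extend each $\psi$ holomorphically in $\zeta$ to the unit disc $\mathbb D$. Let $\Sigma\subset M_1^{int}\times\overline{\mathbb D}$ be the common zero set of $\mathcal J$.

By Lemma 4.3, all points of $\Sigma$ with $|\zeta|=1$ lie over a single geodesic $\gamma_0$. Let $\Omega$ be a component of $M_1^{int}\setminus\gamma_0$. It contains an open set disjoint from $M$, over which $w=0$. It suffices to show that $w=0$ over $\Omega$.

From now on restrict $\Sigma$ to $\Omega$. Its projection to $\Omega$ is proper. Its fibres are compact analytic subsets of $\mathbb D$, hence finite.

*Step 1: $\Sigma$ consists of graphs away from a countable set.* On functions holomorphic in $\zeta$, the operator $e^\varphi\zeta X$ acts as
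$$Y=\partial_{\bar z}+\zeta^2\partial_z+(\varphi_{\bar z}-\zeta^2\varphi_z)\zeta\partial_\zeta .$$
The fields $Y$ and $\partial_{\bar\zeta}$ commute. Together with their conjugates, they are linearly independent for $|\zeta|<1$. By the Newlander–Nirenberg theorem they span the $(0,1)$-vectors of a complex structure on $\Omega\times\mathbb D$, as in [BP].

Elements of $\mathcal A$ are holomorphic for this structure, so $\Sigma$ is an analytic set of dimension at most one. Off a discrete subset, it is locally a smooth curve $\{k=0\}$, with $k$ holomorphic and $dk\neq0$. Consider
$$W=\overline{k_\zeta}\,Y-(Y\bar k)\,\partial_{\bar\zeta}.$$
This field does not vanish and annihilates $k$ and $\bar k$. It is thus a $(0,1)$-field tangent to the curve. Moreover $Wk_\zeta=\overline{k_\zeta}\,Yk_\zeta$, so $|Wk_\zeta|\lesssim|k_\zeta|$ locally.

If $k_\zeta$ vanished on an open piece of the curve, that piece would lie in a fibre, which is impossible. By the similarity principle, the zeros of $k_\zeta$ on the curve are isolated.

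Properness and the implicit function theorem now give a closed countable set $Z\subset\Omega$ with the following property. Each point of $\Omega\setminus Z$ has a disc neighbourhood $U$ over which $\Sigma$ is a finite, possibly empty, union of disjoint smooth graphs $\zeta=\zeta_j(x)$.

Near such a graph, $k$ is a non-vanishing smooth multiple of $\zeta-\zeta_j$. Since $Yk=0$, the polynomial $Y(\zeta-\zeta_j)$ vanishes at $\zeta_j$. Hence
$$Y(\zeta-\zeta_j)=(\zeta-\zeta_j)\,b_j, \tag{4.8}$$
where $b_j$ is a polynomial in $\zeta$ with smooth coefficients.

*Step 2: $w$ is rational in $\zeta$.* Fix $x\in U$ satisfying (4.7). Choose finitely many $\psi_i\in\mathcal J$ whose common zeros in the closed disc over $x$ are exactly the $\zeta_j(x)$. Let $p(\zeta)$ be the monic polynomial having these common zeros, with multiplicity.

The functions $\psi_i(x,\cdot)/p$ have no common zero, so they generate the unit ideal of the disc algebra. By (4.7), $p\,w(x,\cdot)$ has no negative modes. Since $w=\pi_-w$, it is a polynomial of degree less than $\deg p$.

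After shrinking $U$, the multiplicities are bounded independently of $x$. Indeed, the order of vanishing of a fixed $\psi(x,\cdot)$ at $\zeta_j(x)$ is upper semicontinuous. Thus
$$w=\sum_j\sum_{l=1}^{l_j}a_{j,l}(x)\,(\zeta-\zeta_j(x))^{-l}\quad\text{over }U.$$
Each $a_{j,l}$ is a finite combination, with smooth coefficients, of Fourier coefficients of $w$. It therefore lies in $L^2_{loc}(U)$.

*Step 3: unique continuation.* Since $(X+\Theta)w\in\mathcal E$, the expression $(Y+e^\varphi\zeta\Theta)w$ is a polynomial in $\zeta$ whose coefficients are distributions in $x$. By (4.8), $Y$ does not raise the order of the poles.

Multiply by $\prod_i(\zeta-\zeta_i)^{l_i}$, and substitute $\zeta=\zeta_j(x)$ in the resulting polynomial identity. For $a=a_{j,l_j}$ this gives
$$\partial_{\bar z}a+\zeta_j^2\,\partial_za=\big(l_jb_j(x,\zeta_j)-e^\varphi\zeta_j\Theta\big)a .$$
As $\zeta_j$ is smooth and $|\zeta_j|<1$, a local change of coordinates turns this into $\bar\partial a=Ba$ with $B$ bounded.

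Suppose that $w$ vanishes over a non-empty open subset of $U$. Then $a$ vanishes there, and hence on all of $U$. We can now lower $l_j$ by one and repeat the argument. It follows that $w=0$ over $U$.

The set $\Omega\setminus Z$ is connected, and $w$ vanishes over a non-empty open subset of it. Hence $w=0$ over $\Omega$. ∎

### 4.4 Uniqueness: proof of Theorem 2.1

Elements of $\mathcal A^\infty$ are constant along almost every geodesic, so the quantity $\epsilon$ below is well defined.

**Lemma 4.5.** *Let $\Theta_0$ be smooth, $\Delta=1_M(\Theta-\Theta_0)$ and $G\in\mathcal A^\infty$. The spectral radius of $T_G$ on $\mathcal K_\Theta$ is at most $C_0\epsilon$, where*
$$\epsilon^2=\operatorname*{ess\,sup}_\gamma|G(\gamma)|^2\int_\gamma|\Delta|_{op}^2$$
*and $C_0$ depends only on $M$, $M_1$ and $g$.*

*Proof.* Fix $\chi\in C_c^\infty(M_1^{int},[0,1])$ equal to one on $M$, and a domain $M'\supset\operatorname{supp}\chi$. For $w\in\mathcal K_\Theta$ put $u=S_{\Theta_0}(G\Delta w)$. By (4.2) and the Cauchy–Schwarz inequality, $\|u\|\le\sqrt{\ell_1}\,\epsilon\|w\|$.

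Let $w'=T_Gw-\chi\pi_-u$. Since $\pi_-(G\Delta w)=\Delta T_Gw$, formula (4.1) gives $(X+\Theta_0)w'=-f-F$, where
$$f=\chi(\eta_+u_{-1}-\eta_-u_0)-(X+\Theta)T_Gw,\qquad F=(X\chi)\pi_-u .$$
By Lemmas 4.1(c) and 4.2, the linear map $w\mapsto f$ is bounded into $\mathcal E(M')$. It is therefore compact for the norm $\|\cdot\|_{-1}$.

By (Supp), $w'=S_{\Theta_0}(f+F)$ and $I_{\Theta_0}f=-I_{\Theta_0}F$. Lemma 4.1(b) and (4.2) then give $\|w'\|\le2\ell_1\|F\|+C\|f\|_{-1}$. Consequently
$$\|T_Gw\|\le C_0\epsilon\|w\|+C\|f\|_{-1},\qquad C_0=\sqrt{\ell_1}\,(1+2\ell_1\|X\chi\|_\infty).$$

So the essential norm of $T_G$ is at most $C_0\epsilon$. A spectral point of larger modulus would be an eigenvalue of finite multiplicity. Its eigenspace would be invariant under every $T_\psi$, contradicting Lemma 4.4. ∎

**Lemma 4.6.** *Let $0<s<1/2$, and let $\phi_j\ge0$ be supported in $M$ with $\phi_j\to0$ in $H^s(\mathbb R^2)$. For large $j$ there are $G_j\in\mathcal A^\infty$ and Borel sets $E_j\subset M$ such that:*

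*(i) $|G_j|\le\exp(1-J\phi_j)$ almost everywhere on $SM_1$;*

*(ii) for $x\in E_j$, the function $1/G_j(x,\cdot)$ has no negative modes and is bounded by $e^2$;*

*(iii) the area of $M\setminus E_j$ tends to zero.*

*Proof.* We use the Nikodym-type maximal function $\mathcal M\phi(x)=\|J\phi(x,\cdot)\|_{L^\infty(S^1)}$.

Consider functions supported in a fixed compact subset of $M_2^{int}$. Lemma 4.1(a), applied on $M_2$, shows that $J:H^{-1/2}\to L^2$ is bounded. A derivative of $\int_\gamma\phi$ with respect to $\gamma$ is a transform of $\nabla\phi$ with a smooth weight. So the same lemma gives $J:H^{1/2}\to H^1_{loc}$. By interpolation,
$$J:H^s\to H^{s+1/2}_{loc}\subset H^{s/2}_{loc}\big(M_2^{int};H^{(1+s)/2}(S^1)\big).$$
Since $H^{(1+s)/2}(S^1)\subset L^\infty(S^1)$, the difference-quotient description of $H^{s/2}$ shows that
$$\mathcal M:H^s\to H^{s/2}_{loc}\ \text{ is bounded}. \tag{4.9}$$

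Choose $0\le\chi\in C_c^\infty(M_2^{int}\setminus M_1)$ with $J\chi\ge1$ on $SM_1$, and put $\phi_j^*=\chi\mathcal M\phi_j$. For almost every $\gamma$, we have $\mathcal M\phi_j\ge\int_\gamma\phi_j$ at almost every point of $\gamma$. Hence
$$J\phi_j^*\ge J\phi_j\quad\text{almost everywhere on }SM_1.$$
Two applications of (4.9) show that $\phi^*_j\to0$ in $H^{s/2}$ and $\mathcal M\phi_j^*\to0$ in $L^2(M)$. So $E_j=\{x\in M:\mathcal M\phi_j^*(x)\le1\}$ satisfies (iii).

The support of $\chi$ is disjoint from $M_1$, so $\mathcal N\phi_j^*\to0$ in $C^\infty(M_1)$. By (4.4), for large $j$ there is $q'\in\mathcal I$ with $|q'|\le1$ and $q'_0=\mathcal N\phi_j^*$ on $M_1$. Set
$$q=J\phi_j^*-q',\qquad G_j=\exp(-q^+).$$
Then $|G_j|=e^{-q}$, which gives (i). For $x\in E_j$, apart from a null set that we discard, $q^+(x,\cdot)$ belongs to the Hardy space and has real part in $[-1,2]$. This gives (ii).

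It remains to check that $G_j\in\mathcal A^\infty$. Mollify $\phi_j^*$, and use (4.4) to choose the corresponding corrections converging to $q'$ in $\mathcal I$. By (4.5) this produces $\psi^{(i)}\in\mathcal A$ with $\operatorname{Re}\psi^{(i)}\ge-2$ and $\psi^{(i)}\to q^+$ in $L^2(SM_1)$. A subsequence of $e^{-\psi^{(i)}}\in\mathcal A$ converges boundedly and almost everywhere to $G_j$. ∎

*Proof of Theorem 2.1.* The attenuation $\Theta$ in (2.1) and its conjugate belong to $\mathcal R+\mathcal S$. By Lemma 4.2, it suffices to prove that $\mathcal K_\Theta=0$ for every such $\Theta$.

Write $\Theta=\Theta'+\Theta''$ on $M$, with skew-Hermitian $\Theta'\in L^\infty\cap H^s$, $0<s<1/2$, and $\Theta''\in\mathcal R$. Choose smooth skew-Hermitian $\Theta''_j$ with $[\Theta''-\Theta_j'']\to0$. Let $\Theta_j'$ be mollifications of the zero extension of $\Theta'$. They are uniformly bounded, and multiplication by $1_M$ is bounded on $H^s$. So for any fixed $\Lambda>0$,
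$$\phi_j=\Lambda1_M|\Theta'-\Theta_j'|^2\to0\quad\text{in }H^s.$$

Apply Lemma 4.5 with $\Theta_0=\Theta_j'+\Theta_j''$ and with $G_j$ from Lemma 4.6. By (i),
$$\epsilon^2\le\frac2\Lambda\sup_{t\ge0}te^{2-2t}+o(1)=\frac e\Lambda+o(1).$$
Fix $\Lambda$ large. Then $T_{G_j}$ has spectral radius less than $e^{-2}$ for all large $j$.

Let $w\in\mathcal K_\Theta$. By (ii), $w=\pi_-(G_j^{-k}\,T_{G_j}^kw)$ over $E_j$. Hence
$$\|1_{E_j}w\|\le e^{2k}\|T_{G_j}^kw\|\to0\quad\text{as }k\to\infty .$$
Thus $w=0$ over $E_j$ for all large $j$, and (iii) gives $w=0$. ∎

### 4.5 Stability: proof of Theorem 2.2

**Theorem 4.7.** *Let $\Theta_0$ be smooth, $K<\infty$ and $\kappa'<1$. There is $L$ such that*
$$\|f\|_{-1/2}\le L\|I^M_\Theta f\|_\mu$$
*for all $f\in L^2(M)$ and all skew-Hermitian $\Theta$ on $M$ with $\|\Theta\|_\infty\le K$ and $[\Theta-\Theta_0]\le\kappa'$.*

*Proof.* Choose $M_1$ with $\kappa'^2/\ell<1/\ell_1$. Extend $\Theta_0$ smoothly, and extend $\Theta$ by $\Theta_0$. By (4.2) and (4.3), for $f\in\mathcal E$,
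$$\|I_\Theta f-I_{\Theta_0}f\|_\mu^2\le(\kappa'^2/\ell)\|S_{\Theta_0}f\|^2 .$$
This term can be absorbed by the left side of Lemma 4.1(b). Uniformly in $\Theta$, we obtain
$$\|f\|_{-1/2}\lesssim\|I_\Theta f\|_\mu+\|f\|_{-1},\qquad f\in\mathcal E. \tag{4.10}$$

So $I_\Theta$ has finite-dimensional kernel in $\mathcal E$. By (Supp), $X+\Theta$ injects $\mathcal K_\Theta$ into this kernel. Lemma 4.4 gives $\mathcal K_\Theta=0$, and likewise $\mathcal K_{\bar\Theta}=0$. By Lemma 4.2, $I_\Theta$ is injective on $\{f\in\mathcal E:f=f_0\}$.

Suppose that the uniform estimate fails. Then there are admissible $\Theta_j$ and functions $f^j$ with $\|f^j\|_{-1/2}=1$ and $I_{\Theta_j}f^j\to0$. Put $u^j=S_{\Theta_j}f^j$. Along a subsequence, $\Theta_j\to\Theta$ weak-$*$ in $L^\infty$, $f^j\rightharpoonup f$ in $\mathcal E$, and $u^j\rightharpoonup u$ in $L^2$.

The admissible set is convex and closed in $L^2$, so $\Theta$ is admissible. Also $f^j\to f$ in $H^{-1}$, so $f\ne0$ by (4.10).

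By Lemma 4.1(c), each Fourier mode of $u^j$ converges strongly in $L^2_{loc}$. Therefore $\Theta_ju^j\rightharpoonup\Theta u$. Pass to the limit in
$$u^j=S_0(f^j+\Theta_ju^j),\qquad I_{\Theta_j}f^j=I_0(f^j+\Theta_ju^j).$$
This gives $u=S_\Theta f$ and $I_\Theta f=0$, a contradiction. ∎

*Proof of Theorem 2.2.* Put $f=\Phi-\Psi$. By (2.1) and unitarity, $d(\Phi,\Psi)=\|I_\Theta^Mf\|_\lambda$.

For $\Phi,\Psi\in\mathcal G$, the field $\Theta$ lies within ray distance $2\kappa$ of a fixed compact set of continuous fields. Fix $\kappa'\in(2\kappa,1)$. Finitely many ray balls of radius $\kappa'$ with smooth centres contain all these $\Theta$. Theorem 4.7 and $\mu\le1$ give
$$\|f\|_{-1/2}\lesssim d(\Phi,\Psi).$$
With $\Theta=0$, they also give $\|f\|_{-1/2}\lesssim\|If\|_\lambda$ for every $f\in L^2$.

Next use (4.2) and (4.3) on $M$, followed by $\tau\lesssim\mu$, Santaló's formula and Lemma 4.1(a):
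$$\|I^M_\Theta f-If\|_\lambda^2\lesssim K^2\int\tau\Big(\int_\gamma|S_0f|^2\Big)d\lambda\lesssim K^2\|S_0f\|^2\lesssim K^2\|f\|_{-1/2}^2 .$$
These three inequalities imply both bounds. The upper bound uses only the last two. ∎

### 4.6 Consistency of the posterior mean: proofs of Theorems 3.1 and 3.2

#### 4.6.1 Approximation

**Lemma 4.8.** *The following hold uniformly in $h$.*

*(a) $P_h$ is bounded in $\|\cdot\|_\infty$ and in $[\cdot]$. For $0<\alpha\le r+1$,*
$$\|f-P_hf\|_\infty\lesssim h^\alpha\|f\|_{C^\alpha},\qquad\|f-P_hf\|_{L^2}\lesssim h^\alpha\|f\|_{H^\alpha}.$$

*(b) $\|f\|_{L^2}\lesssim h^{-1/2}\|f\|_{-1/2}$ for $f\in V_h$.*

*(c) If $f$ has mean zero on each cell, then*
$$\|f\|_{-1/2}\lesssim h^{1/2}\|f\|_{L^2},\qquad\|If\|_\lambda^2\lesssim h\int_M|f|^2\rho^{-1/2}.$$

*Proof.* (a) Norms of polynomials on the inner and outer disc of a cell are equivalent. Hence
$$|P_hf(x)|^2\lesssim h^{-2}\int_{|y-x|\le6h}|f|^2dy .$$
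This gives the sup-norm bound. The error bounds follow by extending $f$ to the plane and approximating it by polynomials on the outer discs, which have bounded overlap.

Geodesics minimise length, so they spend time $O(h)$ in a disc of radius $6h$. Thus $\int_\gamma|P_hf|^2\lesssim h^{-1}\int_{\mathcal T}|f|^2$, where $\mathcal T$ is the $6h$-neighbourhood of $\gamma$ in $M$. At each $y\in\mathcal T$ there is an arc of directions of length $h$ whose geodesics lie within $O(h)$ of $\gamma$ in $\partial_+SM_1$. Santaló's formula gives $h\int_{\mathcal T}|f|^2\lesssim h^2[f]^2$. So $[P_hf]\lesssim[f]$.

(b) On each cell multiply $f$ by a rescaled bump function supported in the inner disc, and call the result $\phi$. Then
$$\int\langle f,\phi\rangle\gtrsim\|f\|^2_{L^2},\qquad\|\phi\|_{L^2}+h\|\phi\|_{H^1}\lesssim\|f\|_{L^2}.$$
Hence $\|\phi\|_{H^{1/2}}\lesssim h^{-1/2}\|f\|_{L^2}$, which proves (b).

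(c) Let $\phi_h$ denote the cellwise mean of $\phi$. Poincaré's inequality on the outer discs and interpolation give $\|\phi-\phi_h\|_{L^2(M)}\lesssim h^{1/2}\|\phi\|_{H^{1/2}(\mathbb R^2)}$. The first bound follows by duality.

A geodesic with $\mu\le\epsilon$ has length $O(\epsilon)$, so along it $|\dot\rho|\lesssim\epsilon$ and $\rho\lesssim\epsilon^2$. For $\epsilon\ge\sqrt h$, all cells met by such geodesics lie in $\{\rho\le C\epsilon^2\}$. Apply the first bound and Lemma 4.1(a) to the restriction of $f$ to these cells. This gives
$$\int_{\epsilon/2<\mu\le\epsilon}|If|^2d\lambda\lesssim\frac h\epsilon\int_{\rho\le C\epsilon^2}|f|^2 .$$
The sum over dyadic $\epsilon\in[\sqrt h,1]$ is $\lesssim h\int|f|^2\rho^{-1/2}$.

Since $|\dot\rho|\lesssim\sqrt h$ on the geodesics with $\mu\le\sqrt h$, they occupy a set of directions of measure $O(\sqrt h)$ at each point. By Cauchy–Schwarz, $\tau\lesssim\mu$ and Santaló's formula, their contribution is $\lesssim\sqrt h\int_{\rho\le Ch}|f|^2$. This obeys the same bound. ∎

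For bounded $\Phi_0$, part (a) shows that $P_h\Phi_0\to\Phi_0$ boundedly and in $L^2$. Since $\rho^{-1/2}$ is integrable, $b_h(\Phi_0)\to0$. Likewise $b_h(\Phi_0)\lesssim h^\alpha$ for $\Phi_0\in C^\alpha$. The upper bound of Theorem 2.2 and part (c) give, uniformly on bounded subsets of $L^\infty$,
$$d(\Phi,P_h\Phi)\lesssim\sqrt h\,b_h(\Phi)\lesssim\sqrt h. \tag{4.11}$$

#### 4.6.2 Tests and prior mass

Let $R_N(\Phi)=dP^N_\Phi/dP^N_{\Phi_0}$. For one observation, the Hellinger distance is equivalent to $d$, and the first two moments of the log-likelihood ratio are $O(d^2)$. These facts are shown in Lemma 5.14 and the proof of Lemma 5.15 of [MNP], using only that $C_\Phi$ is orthogonal. The results of [GGV, Section 7 and Lemma 8.1] therefore give constants $c_1,c_2,c_3>0$ with the following properties.

**(T)** Suppose $B\subset\{d(\cdot,\Phi_0)\ge a\}$ is covered by $k$ $d$-balls of radius $c_1a$. Then there is an event $\mathcal O$ with
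$$P^N_{\Phi_0}(\mathcal O^c)\le ke^{-c_2Na^2},\qquad \sup_{\Phi\in B}E^N_{\Phi_0}[1_{\mathcal O}R_N(\Phi)]\le e^{-c_2Na^2}.$$

**(E)** For any probability measure $\nu$ on fields, with probability at least $1-c_3/(Na^2)$,
$$\int R_N\,d\nu\ge e^{-c_3Na^2}\,\nu\big(d(\cdot,\Phi_0)\le a\big).$$

We also use a consequence of convexity. Let $\Phi_*\in P_h\mathcal F_m$, let $\|\cdot\|_*$ be any norm on $V_h$, and let $0<a\le a'$. The homothety about $\Phi_*$ with ratio $a/a'$ maps $P_h\mathcal F_m$ into itself. Hence
$$\Pi_m(\|\Phi-\Phi_*\|_*\le a')\le(a'/a)^{n_h}\,\Pi_m(\|\Phi-\Phi_*\|_*\le a). \tag{4.12}$$
Finally, (2.1), (4.2) and $\tau\lesssim\mu$ give $d(\Phi,\Psi)\lesssim\|\Phi-\Psi\|_{L^2}$.

#### 4.6.3 Proof of Theorem 3.1

Regard $m$ as a hyperparameter. Let $m_0$ be the least index with $\Phi_0\in\mathcal F_{m_0}$. Put $\Phi_*=P_h\Phi_0$ and $t=N\sqrt h$. Our assumptions give $n_h=o(Nh)$, $t=o(N)$ and, for large $N$, $t\ge N^{5/6}$. By Jensen's inequality it suffices to bound $E^\Pi[\|\Phi-\Phi_0\|_{L^2}\mid D_N]$.

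*Step 1: localisation, for either family.* Apply (4.12) in the sup norm with $a=\sqrt h$ and $a'=2Am_0$. With (4.11) and (E), this shows that, with probability tending to one,
$$\int R_N\,d\Pi_{m_0}\ge e^{-CNh\log(1/h)}\ge e^{-t/2}.$$
Since $E^N_{\Phi_0}\int R_N\,d\Pi_m=1$ for every $m$, Markov's inequality gives
$$\sum_{m>m_0}m\,\Pi(m\mid D_N)=O_P(e^{-t/2}). \tag{4.13}$$
As $\|\Phi\|_\infty\le Am$ under $\Pi_m$, the indices $m>m_0$ contribute $O_P(e^{-t/2})$ to the posterior expected error.

Fix $a>0$. The bodies $P_h\mathcal F_m$ with $m\le m_0$ lie in a fixed sup-norm ball of $V_h$. They are therefore covered by $e^{O(n_h)}$ $d$-balls of radius $c_1a$. We have $w_m/w_{m_0}\le e^{m_0t}$, and both $t$ and $n_h$ are $o(N)$. So (T) gives, for some $c>0$,
$$\Pi\big(m\le m_0,\ d(\Phi,\Phi_0)\ge a\mid D_N\big)=O_P(e^{-cN}). \tag{4.14}$$

*Step 2: part (a).* Here $\mathcal F_{m_0}$ is compact in $L^2$. The map $\Psi\mapsto C_\Psi$ is continuous on it, and injective by Theorem 2.1. Given $\epsilon>0$, there is thus $a>0$ such that
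$$\Psi\in\mathcal F_{m_0},\ d(\Psi,\Phi_0)<2a\quad\Longrightarrow\quad\|\Psi-\Phi_0\|_{L^2}<\epsilon.$$
Moreover $\|\Psi-P_h\Psi\|_{L^2}\to0$ uniformly on $\mathcal F_{m_0}$. For small $h$, every $\Phi\in P_h\mathcal F_{m_0}$ with $d(\Phi,\Phi_0)<a$ therefore lies within $2\epsilon$ of $\Phi_0$ in $L^2$. By (4.13) and (4.14), the posterior expected error is at most $2\epsilon+o_P(1)$. This proves (a).

*Step 3: the rate under $\Pi_{m_0}$ for the family* (R). Apply Theorem 2.2 with $\mathcal C$ the $W^{1,\infty}$ ball of radius $m_0$, $K=Am_0$ and $\kappa=1/3$. For $\Psi\in\mathcal F_{m_0}$ and its Lipschitz approximant $\Psi'$, we have $[P_h\Psi-\Psi']\le1/4+Cm_0h$. So for small $h$, the set $\mathcal G$ contains both $\mathcal F_{m_0}$ and $P_h\mathcal F_{m_0}$. On these sets $d$ is equivalent to the distance given by the norm $\|\cdot\|_*=\|I\cdot\|_\lambda$.

Put $\delta^2=hb_h(\Phi_0)^2+n_h/N$. Then $N\delta^2\ge n_h\to\infty$, and $d(\Phi_*,\Phi_0)\lesssim\delta$ by (4.11). For $j\ge1$ let
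$$B_j=\{\Phi\in P_h\mathcal F_{m_0}:\ j\delta\le d(\Phi,\Phi_0)<(j+1)\delta\}.$$
This shell lies in a $\|\cdot\|_*$-ball of radius $Cj\delta$ about $\Phi_*$. It is thus covered by $e^{Cn_h}$ $d$-balls of radius $c_1j\delta$. By (4.12),
$$\Pi_{m_0}(B_j)\le(Cj)^{n_h}\,\Pi_{m_0}\big(d(\Phi,\Phi_0)\le C\delta\big).$$

Let $\mathcal O$ be the intersection of the events from (T) for all $B_j$ with $j\ge j_0$, and of the event from (E) with $a=C\delta$. For a large fixed $j_0$, its probability tends to one, and
$$E^N_{\Phi_0}\Big[1_{\mathcal O}\sum_{j\ge j_0}(j+1)\,\Pi_{m_0}(B_j\mid D_N)\Big]\le\sum_{j\ge j_0}(j+1)(Cj)^{n_h}e^{(C'-c_2j^2)N\delta^2}\to0 .$$
Hence $E^{\Pi_{m_0}}[d(\Phi,\Phi_0)\mid D_N]\le(j_0+1)\delta$ with probability tending to one.

By Lemma 4.8(b) and Theorem 2.2, every $\Phi\in P_h\mathcal F_{m_0}$ satisfies
$$\|\Phi-\Phi_0\|_{L^2}\lesssim h^{-1/2}d(\Phi,\Phi_*)+b_h(\Phi_0)\lesssim h^{-1/2}\big(d(\Phi,\Phi_0)+\delta\big).$$
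Since $h^{-1/2}\delta\lesssim b_h(\Phi_0)+(Nh^3)^{-1/2}$, this is the required bound for the component $m_0$.

*Step 4: part (b).* Suppose $m_0>1$. The set $\mathcal F_{m_0-1}$ is weakly compact in $L^2$, hence compact for $\|\cdot\|_{-1/2}$, and it does not contain $\Phi_0$. By Theorem 2.2 it has positive $d$-distance from $\Phi_0$. By (4.11), the $d$-distance from $\Phi_0$ to $P_h\mathcal F_{m_0-1}$ is bounded below for small $h$.

So (4.14) shows that the indices $m<m_0$ contribute $O_P(e^{-cN})$ to the posterior expected error. This and the contribution from (4.13) are both $o_P(N^{-1/2})$. Step 3 now proves (b). ∎

#### 4.6.4 Proof of Theorem 3.2

Let $\delta_N=N^{-\alpha/(2\alpha+2)}$. Theorem 5.13 of [MNP] and its proof, together with Lemmas 5.14, 5.16 and 5.17 there, apply for every $\beta>0$. They give constants $C,K$ such that both of the following hold with probability tending to one:

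- $\int R_N\,d\Pi\ge e^{-(C+2)N\delta_N^2}$.
- The posterior gives mass at least $1-e^{-(C+3)N\delta_N^2}$ to the set $B$ of fields $\Phi=\Phi_1+\Phi_2$ with
$$d(\Phi,\Phi_0)\le K\delta_N,\quad\|\Phi\|_{C^\beta}\le K,\quad\|\Phi_1\|_{L^2}\le\delta_N,\quad\|\Phi_2\|_{H^\alpha}\le K.$$

Balls of $C^\beta$ are relatively compact in $C(M)$, and $\Phi_0$ is continuous. For $\Phi\in B$ and $f=\Phi-\Phi_0$, Theorem 2.2 therefore gives $\|f\|_{-1/2}\lesssim\delta_N$. By Lemma 4.8 with $r+1\ge\alpha$,
$$\|f\|_{L^2}\lesssim h^{-1/2}\|f\|_{-1/2}+\|f-P_hf\|_{L^2}\lesssim h^{-1/2}\delta_N+h^\alpha .$$
Choosing $h=\delta_N^{2/(2\alpha+1)}$ gives $\|f\|_{L^2}\lesssim N^{-\eta}$.

The prior second moment of $\|\Phi-\Phi_0\|_{L^2}$ is bounded in $N$. By the first property above and Markov's inequality, its posterior second moment is $O_P(e^{(C+2)N\delta_N^2})$. By Cauchy–Schwarz, $B^c$ contributes $O_P(e^{-N\delta_N^2/2})=o_P(N^{-\eta})$ to the posterior expected error. ∎
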